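# DUALITY FOR ENTROPY CONSTRAINED PROGRAMS ON ARBITRARY VON NEUMANN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The duality theorem of Ben-Tal, Teboulle and Charnes for minimizing relative entropy under linear and entropy constraints is extended to normal states of an arbitrary von Neumann algebra. For any number of constraints, a one-sided exponential moment condition on the observables gives a zero duality gap and, in the feasible case, a unique solution. For finitely many constraints, Slater's condition alone gives a zero gap and dual attainment. The dual is computed by a Trotter product formula, which we prove in the norm of the predual for any finite family of normal states. Error exponent functions are treated as an application.

**Key Words:** Duality in Convex Optimization; Relative Entropy; von Neumann Algebras; Trotter Product Formula; Error Exponent Function.

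## 1. INTRODUCTION

Programs in which relative entropy is both minimized and constrained arise in hypothesis testing and in channel coding (Blahut (Ref. 1)). Ben-Tal, Teboulle and Charnes (Ref. 2) studied the following program over probability densities, with finitely many constraints:

$$\text{(A)}\quad \inf\Big\{\int x\log\frac{x}{c_0}\,dt:\ \int a_ix\,dt\ge b_i,\ \int x\log\frac{x}{c_k}\,dt\le e_k\Big\}.$$

With $\lambda_0=1$ and $\rho=\sum_{k\ge0}\lambda_k$, their dual is

$$\text{(B)}\quad \sup_{y,\lambda\ge0}\Big\{y^tb-\lambda^te-\rho\log\int \prod_{k\ge0}c_k^{\lambda_k/\rho}\;e^{\sum_i y_ia_i/\rho}\,dt\Big\}.$$

Their Theorem 2.3 asserts primal attainment and a zero gap for every feasible program, and dual attainment under Slater's condition. It identifies the solution with the normalized integrand in (B). The first assertion needs a condition on the tails of the $a_i$ (Remark 2.3 below). For densities under linear constraints such questions are now well understood; see Csiszár (Ref. 3), Csiszár and Matúš (Ref. 4) and, for infinitely many constraints, Tabri (Ref. 5).

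For quantum systems the densities do not commute, and the integrand in (B) has to be replaced. For matrices the replacement is the exponential of a weighted sum of logarithms (Mosonyi and Ogawa (Ref. 6), Mosonyi, Bunth and Vrana (Ref. 7)). For trace class operators this exponential is a trace norm limit of Trotter products (Neidhardt and Zagrebnov (Ref. 8), Hiai (Ref. 9)).

On a general von Neumann algebra, the closest work perturbs a *single* reference state. The perturbation is bounded in Araki (Ref. 10) and in Junge and LaRacuente (Ref. 11), and semibounded in Donald (Ref. 12). This corresponds to linear constraints. Entropy constraints bring in several reference states. These need not be comparable or have the same support, and there may be no trace.

This paper treats that case. We show that every convex combination of finitely many relative entropies, plus finitely many expectations of observables bounded below, is a single relative entropy:

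$$\sum_k\alpha_kS(x\|c_k)+\sum_i x(A_i)=S(x\|G/Z)-\log Z\qquad\text{for all normal states }x. \tag{1}$$

Here $G$ is the norm limit of Trotter products and $Z=\operatorname{tr}G$. Both sides are $+\infty$ if $G=0$. To our knowledge, (1) and the product formula are new for general von Neumann algebras. The main step is a monotonicity property of the products, which follows from Harnack's inequality.

From (1) we obtain, on every von Neumann algebra:

- an explicit dual program (Theorem 2.2);
- a zero gap and primal attainment for any number of constraints, under the exponential moment condition (U) below (Theorem 2.3(a));
- a zero gap and dual attainment for finitely many constraints, under Slater's condition and without (U) (Theorem 2.3(b));
- norm convergence of the Gibbs states along every maximizing dual sequence, whenever the two values are finite and equal (Theorem 2.3(c)).

Section 3 applies these results to the two information theoretic problems considered in Ref. 2.

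## 2. DUALITY THEORY FOR LINEAR AND ENTROPY CONSTRAINED PROGRAMS ON A VON NEUMANN ALGEBRA

Let $M$ be a von Neumann algebra and let $L^q=L^q(M)$ be its Haagerup spaces. We identify the predual of $M$ with $L^1$, write $x(a)=\operatorname{tr}(xa)$, and let

$$\mathbb D=\{x\in L^1:\ x\ge0,\ \operatorname{tr}x=1\}$$

be the set of normal states. The support projection of $x$ is $s(x)$.

An *observable* is a self-adjoint operator $a$ affiliated with $M$. We put $x(a^\pm)=\sup_n x(a^\pm\wedge n)$. When $x(a^-)<\infty$, we put $x(a)=x(a^+)-x(a^-)\in(-\infty,\infty]$. Araki's relative entropy is denoted by $S$.

Let $I$ and $K$ be arbitrary index sets. Given states $c_k$, observables $a_i$ and real numbers $b_i,e_k$, consider

$$\text{(P)}\quad \inf\big\{S(x\|c_0):\ x\in\mathbb D,\ \ x(a_i)\ge b_i\ (i\in I),\ \ S(x\|c_k)\le e_k\ (k\in K)\big\}.$$

The $i$-th constraint includes the requirement $x(a_i^-)<\infty$. A state is *feasible* if it satisfies the constraints and $S(x\|c_0)<\infty$. Program (A) is the case $M=L^\infty(T,dt)$, since normalizing the $c_k$ only shifts constants.

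We use the following standard facts (Refs. 13–16).

**(F1)** Hölder's inequality holds in the spaces $L^q$. For $0<s\le1$ the map $x\mapsto x^s$ is norm continuous from $\mathbb D$ to $L^{1/s}$.

**(F2)** For $x,c\in\mathbb D$, the relative modular operator $\Delta=\Delta_{c,x}$ is positive and self-adjoint on the Hilbert space $L^2$. For real $u$, $0<s\le\frac12$ and $w\in L^{2/(1-2s)}$,

$$\Delta^{iu}\eta=c^{iu}\eta\,x^{-iu},\qquad \Delta^s(wx^s)=c^sw\,s(x).$$

The second formula is usually stated for $w\in Mx^{1/2-s}$. It extends by density, because $\Delta^s$ is closed. The operators $c^{iu}x^{-iu}$ form a $\sigma$-weakly continuous family of contractions in $M$.

**(F3)** Let $\mu$ be the spectral measure of $\Delta_{c,x}$ on $[0,\infty)$ in the vector $x^{1/2}$. Then $S(x\|c)=-\int\log t\,d\mu$. Hence, for $0<r\le\frac12$,

$$D_r(x,c):=\frac{1-\operatorname{tr}(x^{1-r}c^r)}{r}=\int\frac{1-t^r}{r}\,d\mu$$

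increases to $S(x\|c)$ as $r\downarrow0$. By (F1), $D_r$ is jointly norm continuous. Moreover,

$$D_r(x,c)\ge D_{1/2}(x,c)=\|x^{1/2}-c^{1/2}\|_2^2\ge\tfrac14\|x-c\|_1^2 .$$

**(F4)** $S$ is jointly convex, jointly norm lower semicontinuous and invariant under automorphisms. It satisfies $S(x\|c)\ge\frac12\|x-c\|_1^2$, and $S(x\|c)\le\log C$ if $x\le Cc$. For a finite convex combination $\bar x=\sum\theta_jx_j$, Donald's identity holds:

$$\sum\theta_jS(x_j\|c)=S(\bar x\|c)+\sum\theta_jS(x_j\|\bar x). \tag{2}$$

For an observable $B\ge0$, monotonicity of $S$ under restriction to the commutative algebra generated by $B$ gives

$$x(B)\le S(x\|c)+\log c(e^B). \tag{3}$$

**(F5)** The sets $\{x\in\mathbb D:S(x\|c)\le\gamma\}$ are weakly compact in $L^1$. Indeed, they are closed and convex, and (3) gives $x(E)\log(1/c(E))\le\gamma+\log2$ for projections $E$. So Akemann's compactness criterion applies (Ref. 17, Theorem III.5.4).

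The dual of (P) will be computed from the following result.

**Theorem 2.1** *Let $c_0,\dots,c_p\in\mathbb D$, let $\alpha_k>0$ with $\sum_k\alpha_k=1$, and let $A_1,\dots,A_m$ be observables bounded below. Let $X_r$ be the product, in any fixed order, of the factors $c_k^{r\alpha_k/2}$ and $e^{-rA_i/2}$. Then*

$$G=\lim_{r\downarrow0}\,(X_r^*X_r)^{1/r}$$

*exists in the norm of $L^1$. Put $Z=\operatorname{tr}G$ and*

$$\Phi(x)=\sum_k\alpha_kS(x\|c_k)+\sum_ix(A_i).$$

*If $Z=0$, then $\Phi\equiv+\infty$. If $Z>0$, then $\Phi(x)=S(x\|G/Z)-\log Z$ for every $x\in\mathbb D$. In particular, $G$ does not depend on the order of the factors.*

The proof rests on three lemmas. Adding a constant to $A_i$ multiplies $(X_r^*X_r)^{1/r}$ by a constant and shifts $\Phi$ accordingly, so we assume $A_i\ge0$. Write

$$X_r=W_N^{r/2}\cdots W_1^{r/2},$$

where $W_j^z$ stands for $c_k^{\alpha_kz}$ or for $e^{-zA_i}$. Put $\beta_j=\alpha_k$ in the first case and $\beta_j=0$ in the second. For $0<r<1$ we have $X_r\in L^{2/r}$ with norm at most 1. Define

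$$f_x(r)=\operatorname{tr}(x^{1-r}X_r^*X_r)=\|X_rx^{(1-r)/2}\|_2^2 .$$

The first lemma adapts the form estimates familiar from proofs of the Trotter–Kato formula (Ref. 18).

**Lemma 2.1** *For every $x\in\mathbb D$, $\ \lim_{r\downarrow0}(1-f_x(r))/r=\Phi(x)$ in $[0,\infty]$.*

**Proof:** Let $r\le\frac14$. All norms in this proof are those of $L^2$. Put $\xi=\xi_0=x^{1/2}$ and

$$\xi_j=W_j^{r/2}\cdots W_1^{r/2}\,x^{[1-r(\beta_1+\dots+\beta_j)]/2},$$

so that $f_x(r)=\|\xi_N\|^2$. Let $B_j$ be $\Delta_{c_k,x}^{\alpha_k}$ or left multiplication by $e^{-A_i}$, according to the type of $W_j$. The exponent of $x$ in $\xi_{j-1}$ is at least $3/8$. So (F2) and Hölder's inequality give

$$\xi_j=B_j^{r/2}\xi_{j-1},\qquad \|\xi_j\|\le1,\qquad \|B_j^{1/4}\xi_{j-1}\|\le1,\qquad\|B_j^{1/4}\xi\|\le1. \tag{4}$$

Let $\mu_j$ be the spectral measure of $B_j$ in $\xi$, and put $\ell_j=-\int\log t\,d\mu_j$. Then $\Phi(x)=\sum_j\ell_j$ and $\int t^{1/2}d\mu_j\le1$.

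Suppose $\ell_j<\infty$, so that $\log t$ is $\mu_j$-integrable. The quotient $|t^{r/2}-1|/r$ is at most $\frac12|\log t|$ for $t\le1$ and at most $4t^{1/8}$ for $t>1$. Also $|t^{r/2}-1|\le\max(1,t^{1/8})$. Dominated convergence yields

$$\|(B_j^{r/2}-1)\xi\|^2=o(r),\qquad\langle\xi,(B_j^{r/2}-1)\xi\rangle=-\tfrac r2\ell_j+o(r). \tag{5}$$

We claim that

$$\ell_1,\dots,\ell_j<\infty\quad\Longrightarrow\quad\|\xi_j-\xi\|^2=o(r). \tag{6}$$

This is trivial for $j=0$. Assume it for $j-1$, and let $\eta=\xi_{j-1}-\xi$. Considering $t\le r^{-4}$ and $t>r^{-4}$ separately, we find $t^r\le r^{-4r}(1+r^2t^{1/2})$. Hence, by (4),

$$\|B_j^{r/2}\eta\|^2\le r^{-4r}\big(\|\eta\|^2+4r^2\big)=o(r).$$

Since $\xi_j-\xi=B_j^{r/2}\eta+(B_j^{r/2}-1)\xi$, the claim follows from (5).

If all the $\ell_j$ are finite, then (5), (6) and the Cauchy–Schwarz inequality give

$$\langle\xi,\xi_j-\xi_{j-1}\rangle=\langle(B_j^{r/2}-1)\xi,\xi_{j-1}\rangle=-\tfrac r2\ell_j+o(r).$$

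Therefore

$$\|\xi_N\|^2=1+2\operatorname{Re}\langle\xi,\xi_N-\xi\rangle+\|\xi_N-\xi\|^2=1-r\Phi(x)+o(r).$$

Otherwise, let $j$ be the first index with $\ell_j=\infty$. By (6), $\xi_{j-1}\to\xi$. Let $\nu_l$ be the spectral measure of $B_l$ in $\xi_{l-1}$. Telescoping gives

$$\frac{1-f_x(r)}r=\sum_{l=1}^N\int\frac{1-t^r}{r}\,d\nu_l .$$

For $r\le s\le\frac14$ the integrand is at least $\chi_s(t)-4t^{1/4}$, where $\chi_s(t)=\max\{0,(1-t^s)/s\}$ is bounded. By (4), $\int t^{1/4}d\nu_l\le1$. Thus

$$\liminf_{r\downarrow0}\frac{1-f_x(r)}r\ \ge\ \lim_{r\downarrow0}\langle\xi_{j-1},\chi_s(B_j)\xi_{j-1}\rangle-4N=\int\chi_s\,d\mu_j-4N .$$

The right side tends to $+\infty$ as $s\downarrow0$. □

The next lemma makes this limit monotone, which will allow us to minimize over $x$ before passing to the limit. Put

$$\kappa(r)=\frac\pi2\cot\frac{\pi r}2,\qquad F_r(x)=\kappa(r)\,\big(1-f_x(r)\big),$$

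and note that $r\kappa(r)\to1$ as $r\downarrow0$.

**Lemma 2.2** *For every $x\in\mathbb D$, $F_r(x)$ is nonincreasing in $r\in(0,1)$, and $F_r(x)\uparrow\Phi(x)$ as $r\downarrow0$.*

**Proof:** Extend $f_x$ to the strip $0<\operatorname{Re}z<1$ by

$$f_x(z)=\operatorname{tr}\big(x^{1-z}\,W_1^{z/2}\cdots W_N^{z/2}\,W_N^{z/2}\cdots W_1^{z/2}\big).$$

The product lies in $L^1$, because the exponents of the states add up to 1. Each factor is holomorphic in the measure topology, and on $L^1$ this topology is the norm topology (Ref. 13, Chapter II). So $f_x$ is holomorphic.

We also have $|f_x|\le1$. To see this, let $U_u$ be the canonical unitary group of the crossed product in which the $L^q$ are realized. For a state $c$ and $0<\operatorname{Re}\zeta\le1$, the operator $c^\zeta U_{-\operatorname{Im}\zeta}$ is a unit vector of $L^{1/\operatorname{Re}\zeta}$. Conjugation by $U_u$ is isometric on every $L^q$. The imaginary parts of the exponents of the states add up to zero, so the unitaries cancel and Hölder's inequality applies.

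The map $w=\tan(\pi z/2)$ takes the strip conformally onto the right half-plane. As a function of $w$, $1-\operatorname{Re}f_x$ is nonnegative and harmonic. By the Herglotz representation, its values at real $w>0$ have the form

$$w\Big(\gamma+\int\frac{d\nu(u)}{w^2+u^2}\Big),\qquad\gamma\ge0,\quad \nu\ge0 .$$

Hence $(1-f_x(r))/\tan(\pi r/2)$ is nonincreasing; this is Harnack's inequality. The limit is given by Lemma 2.1. □

The third lemma uses the Gaussian regularization of Faulkner and Hollands (Ref. 19, Appendix A), who proved that it preserves relative entropy in the limit. We include a proof of the form needed here.

**Lemma 2.3** *If $S(x\|c)<\infty$, there are states $x_n\le C_nc$ with $\|x_n-x\|_1\to0$ and $\limsup_nS(x_n\|c)\le S(x\|c)$.*

**Proof:** Let $\Delta=\Delta_{c,x}$, $\xi=x^{1/2}$ and $\gamma_n(u)=(n/\pi)^{1/2}e^{-nu^2}$. Since $s(x)\le s(c)$, the vector $\xi$ lies in the support of $\Delta$. Therefore

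$$\eta_n:=\int\gamma_n(u)\Delta^{iu}\xi\,du\longrightarrow\xi .$$

Put $\theta_n=\|\eta_n\|_2^2$ and $x_n=\eta_n\eta_n^*/\theta_n$. Then $\theta_n\to1$ and $x_n\to x$.

The scalar identity $\int\gamma_n(u)t^{iu}du=t^{1/2}\int\gamma_n(u-\frac i2)t^{iu}du$ and (F2) give

$$\eta_n=c^{1/2}v_n,\qquad v_n=\int\gamma_n(u-\tfrac i2)\,c^{iu}x^{-iu}\,du\in M .$$

Thus $\theta_nx_n\le\|v_n\|^2c$.

For $a\in M$ we have $\|a\eta_n\|_2^2\le\int\gamma_n(u)\|a\Delta^{iu}\xi\|_2^2\,du$. This means that

$$\theta_nx_n\le\bar x_n:=\int\gamma_n(u)\,c^{iu}xc^{-iu}\,du .$$

So $\bar x_n=\theta_nx_n+(1-\theta_n)x_n'$ for some state $x_n'$. Conjugation by $c^{iu}$ is an automorphism of $s(c)Ms(c)$ fixing $c$. By (F4) and Jensen's inequality, $S(\bar x_n\|c)\le S(x\|c)$. Now (2) gives

$$\theta_nS(x_n\|c)\le S(x\|c)-\theta_n\log\theta_n-(1-\theta_n)\log(1-\theta_n),$$

and the assertion follows. □

**Proof of Theorem 2.1:** Let $r\le\frac12$ and $\sigma_r=\|X_r^*X_r\|_{1/r}\in[0,1]$. Write $X_r^*X_r=\sigma_rg_r^{\,r}$ with $g_r\in\mathbb D$, choosing $g_r$ arbitrarily if $\sigma_r=0$. Then $(X_r^*X_r)^{1/r}=\sigma_r^{1/r}g_r$, and

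$$F_r(x)=\varphi_r+r\kappa(r)\sigma_r\,D_r(x,g_r),\qquad\varphi_r:=\kappa(r)(1-\sigma_r). \tag{7}$$

In particular, $\varphi_r=F_r(g_r)=\min F_r$. By Lemma 2.2, $\varphi_r$ increases as $r\downarrow0$ to a limit $\varphi\le\inf\Phi$. Consequently

$$(1-\sigma_r)/r\to\varphi,\qquad\sigma_r^{1/r}\to e^{-\varphi}.$$

If $\varphi=\infty$, then $G=0$ and $\Phi\equiv\infty$, as asserted.

Let $\varphi<\infty$, so that $\sigma_r\to1$. For $r<s\le\frac12$, Lemma 2.2, (7) and (F3) give

$$\varphi_r=F_r(g_r)\ge F_s(g_r)\ge\varphi_s+\tfrac14\,s\kappa(s)\sigma_s\,\|g_r-g_s\|_1^2 .$$

Hence $g_r$ converges in norm to a state $g$. So $G=e^{-\varphi}g$ exists and $\varphi=-\log Z$.

Since $F_s$ is continuous, $F_s(g)=\lim_rF_s(g_r)\le\varphi$ for every $s$. Thus $\Phi(g)=\varphi$. Next, (7) and (F3) give

$$F_r(x)\ge\varphi_r+r\kappa(r)\sigma_rD_s(x,g_r)\qquad(r<s).$$

Letting $r\downarrow0$ and then $s\downarrow0$, we obtain

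$$\Phi(x)\ge\varphi+S(x\|g)\qquad(x\in\mathbb D). \tag{8}$$

It remains to reverse (8). First let $x\le Cg$. Then $g=\theta x+(1-\theta)x'$ with $\theta=1/(2C)$ and $x'\in\mathbb D$. Because $\sum_k\alpha_k=1$ and the expectations are affine, (2) gives

$$\theta\Phi(x)+(1-\theta)\Phi(x')=\varphi+\theta S(x\|g)+(1-\theta)S(x'\|g)<\infty .$$

Since (8) holds at both $x$ and $x'$, it is an equality at both.

If only $S(x\|g)<\infty$, take $x_n$ from Lemma 2.3 with $c=g$. By lower semicontinuity,

$$\Phi(x)\le\liminf_n\Phi(x_n)=\varphi+\liminf_nS(x_n\|g)\le\varphi+S(x\|g).$$

If $S(x\|g)=\infty$, then (8) is already an equality.

Finally, $\Phi$ determines $Z$ through its minimum and $g$ as its minimizer. So $G$ is independent of the order of the factors. □

**Remark 2.1** When the $A_i$ are nonnegative, each $\varphi_r$ is a lower bound for $\min\Phi$. It is computed from a single product, and it improves as $r$ decreases.

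We now turn to (P). A *multiplier* consists of finite sets $I'\subset I$, $K'\subset K$ and vectors $y\in\mathbb R_+^{I'}$, $\lambda\in\mathbb R_+^{K'}$. Put $\lambda_0=1$ and $\rho=1+\sum_{k\in K'}\lambda_k$. On the convex set

$$\mathbb D'=\{x\in\mathbb D:\ S(x\|c_k)<\infty\ (k\in\{0\}\cup K'),\ \ x(a_i^-)<\infty\ (i\in I')\}$$

the Lagrangian is

$$L(x,y,\lambda)=S(x\|c_0)+\sum_{i\in I'}y_i\big(b_i-x(a_i)\big)+\sum_{k\in K'}\lambda_k\big(S(x\|c_k)-e_k\big),$$

with $0\cdot\infty=0$. The dual objective function is $h(y,\lambda)=\inf_{x\in\mathbb D'}L(x,y,\lambda)$.

Call a multiplier *regular* if all its components are positive and the $a_i$, $i\in I'$, are bounded above. In that case Theorem 2.1 defines

$$G(y,\lambda)=\lim_{r\downarrow0}\Big|\prod_{k\in\{0\}\cup K'}c_k^{\,r\lambda_k/2\rho}\ \prod_{i\in I'}e^{\,ry_ia_i/2\rho}\Big|^{2/r}. \tag{9}$$

For an arbitrary multiplier, let $G_n$ be given by (9) after the replacements

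$$\lambda_k\to\lambda_k+\tfrac1n\ \ (k\in K'),\qquad\rho\to\rho_n=\rho+\tfrac{|K'|}n,\qquad y_ia_i\to y_i(a_i^+\wedge n)-(y_i+\tfrac1n)a_i^- .$$

Theorem 2.1 applies again, since the last observable is bounded above.

**Theorem 2.2** *For every multiplier, the limit $Z(y,\lambda)=\lim_n\operatorname{tr}G_n$ exists in $[0,\infty]$, and the dual of (P) is*

$$\text{(D)}\quad\sup_{y,\lambda}\ \big\{h(y,\lambda)=y^tb-\lambda^te-\rho\log Z(y,\lambda)\big\}.$$

*If $h(y,\lambda)$ is finite, then $G_n/\operatorname{tr}G_n$ converges in norm to a state $g_{y,\lambda}$, called the Gibbs state, and*

$$L(x,y,\lambda)\ge h(y,\lambda)+\rho\,S(x\|g_{y,\lambda})\qquad(x\in\mathbb D'). \tag{10}$$

*For a regular multiplier, $Z(y,\lambda)=\operatorname{tr}G(y,\lambda)$. If this number is positive, then $g_{y,\lambda}=G(y,\lambda)/Z(y,\lambda)$ and (10) is an equality.*

**Proof:** Let $\Lambda=L-y^tb+\lambda^te$ on $\mathbb D'$, and define

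$$\Lambda_n(x)=S(x\|c_0)+\sum_{k\in K'}(\lambda_k+\tfrac1n)S(x\|c_k)+\sum_{i\in I'}\big[(y_i+\tfrac1n)x(a_i^-)-y_i\,x(a_i^+\wedge n)\big].$$

The function $\Lambda_n$ is finite exactly on $\mathbb D'$, where it decreases to $\Lambda$. Apply Theorem 2.1 to $\Lambda_n/\rho_n$. If $\mathbb D'$ is empty, all the $G_n$ vanish and $h=+\infty$, in agreement with the formula. Otherwise

$$\Lambda_n(x)=m_n+\rho_nS(x\|g_n),\qquad m_n=-\rho_n\log\operatorname{tr}G_n,\qquad g_n=G_n/\operatorname{tr}G_n .$$

The minima $m_n$ decrease to $m=\inf\Lambda$, so $\operatorname{tr}G_n\to e^{-m/\rho}$. This proves the formula for $h$.

Let $m$ be finite. For $n>l$,

$$m_n+\rho_nS(g_l\|g_n)=\Lambda_n(g_l)\le\Lambda_l(g_l)=m_l .$$

By (F4), $(g_n)$ is a Cauchy sequence. Lower semicontinuity of $S$ gives (10) for its limit.

For a regular multiplier, Theorem 2.1 applies directly to $\Lambda/\rho$ and gives $m=-\rho\log\operatorname{tr}G(y,\lambda)$. If $m$ is finite, it gives $\Lambda=m+\rho S(\cdot\|g)$, where $g$ is the normalization of $G(y,\lambda)$. Putting $x=g$ in (10) shows that $g=g_{y,\lambda}$. □

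**Remark 2.2** Let $M=L^\infty(T,dt)$ and $c_k>0$, as in Ref. 2. Then $G_n$ converges pointwise to the integrand in (B). If $Z<\infty$, it converges in $L^1$ as well. If the integrand is summable, Jensen's inequality bounds $\Lambda$ from below, so $Z<\infty$. Hence (D) reduces to (B), and $g_{y,\lambda}$ is the normalized integrand.

In general a factor with zero multiplier cannot simply be deleted from (9), because its constraint still restricts the domain. This is already seen when $c_1$ is $c_0$ conditioned on a set of probability less than one.

The main theorem uses the following condition on the upper tails:

$$\text{(U)}\quad\text{for each }i\in I\text{ there is }k(i)\in\{0\}\cup K\text{ such that }c_{k(i)}(e^{sa_i})<\infty\text{ for all }s>0 .$$

It holds if each $a_i$ is bounded above, and it is vacuous if there are only entropy constraints.

**Theorem 2.3** *Let $M$ be any von Neumann algebra.*

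*(a) Under (U), with $I$ and $K$ arbitrary, $\inf(\mathrm P)=\sup(\mathrm D)$ in $[0,\infty]$. If (P) is feasible, it has a unique solution.*

*(b) Let $I$ and $K$ be finite, and let some feasible state satisfy all the constraints strictly. Then $\inf(\mathrm P)=\max(\mathrm D)$, whether or not (U) holds.*

*(c) For every feasible $x$ and every multiplier with $h(y,\lambda)$ finite,*

$$S(x\|c_0)-h(y,\lambda)\ \ge\ \rho S(x\|g_{y,\lambda})+\sum_{i\in I'}y_i\big(x(a_i)-b_i\big)+\sum_{k\in K'}\lambda_k\big(e_k-S(x\|c_k)\big), \tag{11}$$

*with equality for regular multipliers.*

*If $\inf(\mathrm P)=\sup(\mathrm D)<\infty$, there is a state $x^*$ to which all minimizing sequences of (P), and the Gibbs states of all maximizing sequences of (D), converge in norm. Any solution of (P) equals $x^*$, and $x^*=g_{y^*,\lambda^*}$ for any solution $(y^*,\lambda^*)$ of (D).*

**Proof:** A feasible state belongs to every $\mathbb D'$ and satisfies $L(x,y,\lambda)\le S(x\|c_0)$. Hence $\sup(\mathrm D)\le\inf(\mathrm P)$.

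We begin with (c). Inequality (11) is a rearrangement of (10). By (F4) it implies

$$\|x-g_{y,\lambda}\|_1^2\le\frac2\rho\,\big[S(x\|c_0)-h(y,\lambda)\big].$$

Suppose the two values are finite and equal. Apply this bound to the $n$-th term of a minimizing sequence and the $l$-th term of a maximizing sequence. The right side tends to zero as $n,l\to\infty$, so both sequences of states converge, to the same limit. Constant sequences give the last assertion. (For densities this argument goes back to Csiszár; see Refs. 3, 4.)

For (a) and (b), fix finite sets $I',K'$ and define

$$v(u,w)=\inf\{S(x\|c_0):\ x\in\mathbb D',\ x(a_i)\ge b_i-u_i\ (i\in I'),\ S(x\|c_k)\le e_k+w_k\ (k\in K')\}.$$

If $\mathbb D'\ne\emptyset$, then $v$ is a proper, nonnegative, nonincreasing convex function on a finite dimensional space. Minimizing first over $u$ and $w$ shows that

$$\inf_{u,w}\{v(u,w)+y^tu+\lambda^tw\}=\begin{cases}h(y,\lambda)&\text{if }y\ge0,\ \lambda\ge0,\\-\infty&\text{otherwise.}\end{cases} \tag{12}$$

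In case (b), take $I'=I$ and $K'=K$. Then $v$ is finite near the origin, so it has a subgradient $-(y^*,\lambda^*)$ there (Ref. 20, Theorem 23.4). By (12), $(y^*,\lambda^*)\ge0$ and $h(y^*,\lambda^*)=v(0)=\inf(\mathrm P)$.

In case (a) we may assume $d=\sup(\mathrm D)<\infty$, so that every $\mathbb D'$ is nonempty. Consider only those $I',K'$ for which $k(i)\in\{0\}\cup K'$ whenever $i\in I'$. By (12) and biconjugation (Ref. 20, Theorem 12.2), the lower semicontinuous hull of $v$ is at most $d$ at the origin. Therefore, for every $\varepsilon>0$, the convex set

$$C(I',K',\varepsilon)=\{x\in\mathbb D:\ S(x\|c_0)\le d+\varepsilon,\ \ x(a_i)\ge b_i-\varepsilon\ (i\in I'),\ \ S(x\|c_k)\le e_k+\varepsilon\ (k\in K')\}$$

is nonempty.

We show that it is norm closed. On a set $\{S(\cdot\|c_{k(i)})\le\gamma\}$, inequality (3) gives, for all $s>0$,

$$x\big((a_i-n)^+\big)\le\frac1s\Big[\gamma+\log c_{k(i)}\big(e^{s(a_i-n)^+}\big)\Big].$$

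By (U) and dominated convergence, the logarithm tends to $0$ as $n\to\infty$. Since $s$ is arbitrary, $x(a_i^+\wedge n)\to x(a_i^+)$ uniformly on this set. So $x(a_i^+)$ is finite and continuous there. As $x(a_i^-)$ and the entropies are lower semicontinuous, $C(I',K',\varepsilon)$ is closed.

Being convex, these sets are weakly closed, and by (F5) they are weakly compact. They form a family directed downwards, so they have a common point. That point is feasible for (P) and has objective value at most $d$. This proves attainment and the equality of the values. Uniqueness follows from (c). □

**Remark 2.3** Condition (U) cannot be omitted from (a), even for densities. The phenomenon is well known (Refs. 3, 4). On $T=[1,\infty)$ take $c_0(t)=2t^{-3}$, which has mean 2, and impose $\int t\,x(t)\,dt\ge3$. Mix $c_0$ with its conditional density on $[n,\infty)$, giving the latter the weight $1/(2n-2)$. The mixture has mean 3 and relative entropy at most $(\log n)/(n-1)$. So the infimum is 0, and it is not attained because $c_0$ is infeasible. Thus the attainment claim in Theorem 2.3(a) of Ref. 2 requires an additional hypothesis.

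## 3. AN APPLICATION IN QUANTUM INFORMATION THEORY

Let $q_1,q_2\in\mathbb D$ and $0<\alpha<1$. By Theorem 2.1, with $r=1/z$, the limit

$$G_\alpha(q_1,q_2)=\lim_{z\to\infty}\big(q_2^{(1-\alpha)/2z}\,q_1^{\alpha/z}\,q_2^{(1-\alpha)/2z}\big)^z$$

exists in $L^1$. Its trace $Z_\alpha(q_1,q_2)$ satisfies

$$-\log Z_\alpha(q_1,q_2)=\min_{x\in\mathbb D}\{\alpha S(x\|q_1)+(1-\alpha)S(x\|q_2)\}. \tag{13}$$

For finite $z$, the trace of the product defines the $\alpha$-$z$ Rényi divergence, studied on von Neumann algebras by Hiai and Jenčová (Ref. 21). Thus (13) identifies its limit as $z\to\infty$, for $0<\alpha<1$, on every von Neumann algebra. The matrix case of (13) is in Ref. 6.

Blahut's error exponent function is

$$e(R)=\inf\{S(x\|q_2):\ x\in\mathbb D,\ S(x\|q_1)\le R\}.$$

**Theorem 3.1** *For all $q_1,q_2\in\mathbb D$ and $R\ge0$,*

$$e(R)=\sup_{\delta>0}\big\{-\delta R-(1+\delta)\log Z_{\delta/(1+\delta)}(q_1,q_2)\big\}.$$

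*If $e(R)<\infty$, the minimizer exists and is unique. It is the norm limit of $G_{\delta/(1+\delta)}/Z_{\delta/(1+\delta)}$ along any maximizing sequence of $\delta$.*

**Proof:** This is Theorem 2.3 with $I=\emptyset$, $K=\{1\}$, $c_0=q_2$ and $c_1=q_1$. Every $\delta>0$ is a regular multiplier. By Theorem 2.2, the dual value at $\delta=0$ is the limit of the values at $\delta=1/n$. It is also at least the value 0 of the empty multiplier. So positive $\delta$ suffice. □

Next consider a channel which sends the letter $j\in\{1,\dots,n\}$ to a state $P_j\in\mathbb D$, with input probabilities $p_j>0$. For $Q\in\mathbb D^n$ put

$$J(Q)=\sum_jp_jS(Q_j\|P_j),\qquad I(p,Q)=\sum_jp_jS\Big(Q_j\,\Big\|\sum_lp_lQ_l\Big).$$

The reliability rate function in Blahut's form, for the input distribution $p$, is

$$E(R,p)=\inf\{J(Q):I(p,Q)\le R\}.$$

**Theorem 3.2** *For $R\ge0$,*

$$E(R,p)=\sup_{\delta>0}\ \inf_{q\in\mathbb D}\Big\{-\delta R-(1+\delta)\sum_jp_j\log Z_{\delta/(1+\delta)}(q,P_j)\Big\}.$$

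**Proof:** By (F4), $J$ and $I(p,\cdot)$ are convex and lower semicontinuous, and $I(p,Q)\le-\sum_jp_j\log p_j$. By (F5), $J$ has weakly compact sublevel sets. Hence $E(\cdot,p)$ is a proper, nonincreasing, lower semicontinuous convex function. Biconjugation gives

$$E(R,p)=\sup_{\delta\ge0}\ \inf_Q\,\{J(Q)+\delta I(p,Q)-\delta R\}.$$

The inner infimum is $0$ at $\delta=0$ and at least $-\delta R$ otherwise, so $\delta=0$ may be omitted. By (2),

$$I(p,Q)=\min_{q\in\mathbb D}\sum_jp_jS(Q_j\|q).$$

Substitute this expression, interchange the two infima, and minimize over each $Q_j$ by (13). □

Theorems 3.1 and 3.2 concern the optimization problems $e(R)$ and $E(R,p)$. For noncommuting states we make no claim that their values are the operational error exponents.
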